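# Reaching Fairness with Extra Reallocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is NP-hard to make a given allocation of $m$ indivisible goods envy-free up to one good (EF1) by moving as few goods as possible. We ask how many moves beyond the optimum a polynomial-time algorithm needs, assuming additive valuations and $\mathrm P\ne\mathrm{NP}$. For any fixed number $n$ of agents with identical valuations, the answer is exactly $\lfloor n/3\rfloor$. For two agents with arbitrary valuations, $\lfloor m/3\rfloor+2$ extra moves suffice, and $m/3-m^{\varepsilon}$ do not for any $\varepsilon>0$. For envy-freeness up to any good (EFX) and a fixed number $n\ge2$ of identical agents, the answer is $(1-1/n)m$, up to $m^\varepsilon$. We also show that, for two agents, $\lfloor m/3\rfloor+2$ moves restore EF1 after an infinitesimal change of one value. This closes a gap left by Konev et al. to within two moves.

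## 1 Introduction

When goods are already in use, a fair allocation is most useful if it is close to the current one. Yuen et al. [15] study how to reach EF1 by exchanges, and Chandramouleeswaran et al. [5] by transfers that create no new EF1-envy. Bredereck et al. [3] place no condition on intermediate steps and ask whether a fair allocation can be reached by changing the owners of at most $k$ goods.

They find that this budget makes EF1 about as hard as EFX and envy-freeness (EF). Their main exception is two agents with identical valuations, for which EF1 is reached optimally in polynomial time. Adding a third identical agent, or letting the two valuations differ, makes the problem NP-hard. They name approximation as a direction for further work.

These hardness results treat the budget as rigid, whereas a planner could usually afford one more move. We therefore ask: *how many extra reallocations make the problem tractable?* The answer separates cases that look alike under a rigid budget. One extra move suffices for three identical agents, while two different agents require about a third of all goods.

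**Formal Model.** For $\beta\in\{\mathrm{EF1},\mathrm{EFX}\}$, let $\mathrm{OPT}$ be the least number of goods whose owners must change to reach a $\beta$-allocation. We consider only settings in which such an allocation exists.

> **$\beta$-Reformability with Slack $s$**
>
> **Input:** A set $A$ of $n$ agents, a set $G$ of $m$ goods, additive valuations, and an allocation $\sigma$.
>
> **Task:** Find a $\beta$-allocation that differs from $\sigma$ on at most $\mathrm{OPT}+s$ goods.

For EF, no slack helps, since deciding existence is NP-hard for two identical agents [3].

**Our Contribution.** For every fixed number $n$ of identical agents, EF1 can be reached in polynomial time with slack $\lfloor n/3\rfloor$ [Thm 4.3], and any smaller slack is NP-hard to achieve [Thm 4.4]. The tractability of two identical agents and the hardness of three [3] are the first two cases of this formula. The degree of our polynomial grows with $n$, which is unavoidable unless $\mathrm{FPT}=W[1]$ [Thm 4.5]. In the same setting, EFX needs slack linear in $m$ [Thm 4.6]. Thus the computational gap between EF1 and EFX returns once the budget may be exceeded slightly.

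For general valuations and any fixed $n\ge2$, EF1 needs slack about $m/3$ [Thm 3.1]. For two agents we match this bound [Thm 3.4]. The argument also answers a question of Konev et al. [13]. They show that, with two agents, an infinitesimal change of one value can force $\lfloor m/3\rfloor$ moves to restore EF1, and they ask to close the gap to their upper bound $\lfloor m/2\rfloor$. We lower the upper bound to $\lfloor m/3\rfloor+2$ [Thm 3.5].

| Fairness | Valuations | $n$ | Slack in polynomial time | NP-hard slack |
|---|---|---|---|---|
| EF1 | General | $2$ | $\lfloor m/3\rfloor+2$ [Thm 3.4] | $m/3-m^\varepsilon$ [Thm 3.1] |
| EF1 | General | constant, $\ge3$ | $m$ (trivial) | $m/3-m^\varepsilon$ [Thm 3.1] |
| EF1 | Identical | constant, $\ge3$ | $\lfloor n/3\rfloor$ [Thm 4.3] | $\lfloor n/3\rfloor-1$ [Thm 4.4] |
| EF1 | Identical | general | $m$ (trivial) | $m^{1-\varepsilon}$ [Thm 4.5] |
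| EFX | Identical | constant, $\ge2$ | $(1-1/n)m$ [Thm 4.6] | $(1-1/n)m-m^\varepsilon$ [Thm 4.6] |

*Table 1: Bounds on the slack. Here $0<\varepsilon<1$ is any constant.*

## 2 Preliminaries

**Model.** Agent $a_i$ has an additive valuation $v_i$ with nonnegative values, encoded in binary. We use rational values in reductions and scale them to integers. An allocation $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $G$. The distance $d(\sigma,\pi)$ is the number of goods whose owners differ. For a valuation $w$, let $\mathrm{top}(S)=\max_{g\in S}w(g)$, with $\mathrm{top}(\emptyset)=0$, and let $w^-(S)=w(S)-\mathrm{top}(S)$ be the *reduced value* of $S$.

**Fairness.** Agent $a_i$ *EF1-envies* $a_j$ if $v_i(\pi_i)<v_i^-(\pi_j)$. An allocation is *EF1* if this never happens. It is *EFX* if $v_i(\pi_i)\ge v_i(\pi_j\setminus\{g\})$ for all $i,j$ and all $g\in\pi_j$.

**Allocation Graphs.** Suppose that each good has a list of permitted owners and that we track a constant number of *counters*. A counter is a sum, over all goods, of a nonnegative integer that depends on the good and its owner. Each counter has a polynomial cap, and one counter is always $d(\sigma,\pi)$. The permitted allocations with given counter values form a *class*.

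Process the goods in order, and create a node for each number of processed goods and each vector of counter values. This yields an acyclic graph of polynomial size. The members of a class are the paths from the first node to one node of the last layer. In particular, a shortest-path computation minimizes the value of a given bundle over a class. Such rounded dynamic programs are standard; see Bu et al. [4] for their use with EF1.

**Known Results.** We use the following.

- <span style="font-variant:small-caps">Partition</span> asks whether positive integers $s_1,\dots,s_q$ of sum $2B$ have a subset of sum $B$. It is NP-hard, also when the subset must have $q/2$ elements [9].
- <span style="font-variant:small-caps">Unary Bin Packing</span> is NP-hard [9], and $W[1]$-hard in the number of bins [11].
- Erdős [7] proved that if $|x_1|,\dots,|x_K|\ge\rho>0$, then a uniformly random sum $\sum\pm x_j$ lies in a given open interval of length $2\rho$ with probability at most $\binom{K}{\lfloor K/2\rfloor}2^{-K}<1/\sqrt K$.

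**Comparison to Previous Work.** HV et al. [10] prove that extending a frozen partial allocation to an EF1 allocation is NP-hard for two agents and for three identical agents. Their model has no budget that could be relaxed. Deltl [6] proves inapproximability of minimum-cost EFX allocations with agent-specific costs. We know of no earlier tight approximation bounds for the reallocation distance. Work related to our tools is credited where the tools appear.

## 3 General Valuations

We begin with the lower bound. As in the examples of Konev et al. [13], a few large goods are balanced against many small ones. We make the EF1 conditions tight in both directions and hide a partition instance between them.

**Theorem 3.1.** *Fix $n\ge2$ and $\varepsilon>0$. For EF1 with $n$ additive agents, it is NP-hard to distinguish $\mathrm{OPT}\le m^\varepsilon$ from $\mathrm{OPT}\ge m/3-m^\varepsilon$.*

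*Proof.* We reduce from Partition. Let $N=(q+4n)^{\lceil1/\varepsilon\rceil}$, and create the following goods.

- There are $3n-2$ *large* goods, worth $N$ to everyone.
- There are $N$ *small* goods, worth $1$ to $a_1$ and $3$ to everyone else.
- There is a *tiny* good for each $s_j$ and for each of $n-2$ additional copies of $B$. Everyone values it at its number divided by $2nB$.

The tiny goods are worth $1/2$ in total. They split into $n$ sets of equal value if and only if the partition instance is a yes-instance. Initially, $a_1$ holds one large good and all small and tiny goods. Every other agent holds three large goods. We have $m=N+q+4n-4$, so $q+4n\le m^\varepsilon$.

$(\Rightarrow)$ Given a partition, distribute the tiny goods equally. Ignoring them, $a_1$ has value $2N$ and sees reduced values $2N$. Every other agent has value $3N$ and sees reduced values at most $3N$. Hence the allocation is EF1, and $\mathrm{OPT}\le q+n-2\le m^\varepsilon$.

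$(\Leftarrow)$ Consider an EF1 allocation in which $z<N/3$ small goods have left $a_1$. Suppose that $a_1$ holds at least two large goods. Then another agent holds at most two, and her EF1 condition gives
$$2N+3z+\tfrac12\ \ge\ N+3(N-z).$$
By integrality, $z\ge N/3$, a contradiction.

So $a_1$ holds at most one large good, and another agent holds at least three. Agent $a_1$ therefore needs value at least $2N$, which forces her to hold one large good and all small goods. Every other agent now needs value at least $3N$, so each holds exactly three large goods. The two EF1 conditions between $a_1$ and any $a_i$ then say that their tiny goods have equal value. Hence a partition exists.

Thus no-instances satisfy $\mathrm{OPT}\ge N/3\ge m/3-m^\varepsilon$. ∎

Since $\varepsilon$ is arbitrary, this gives the lower bounds for general valuations in Table 1. To match it for two agents, we split bundles into thirds. The next lemma is the three-part version of a known pairing argument [12, 14].

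**Lemma 3.2.** *Any set $S$ of goods can be split in polynomial time into $S_1,S_2,S_3$, each of size at most $\lceil|S|/3\rceil$, such that $w(S_i)-w(S_l)\le\mathrm{top}(S_i)$ for all $i,l$ and both $w\in\{v_1,v_2\}$.*

*Proof.* Add worthless goods until $3$ divides $|S|$. Each agent sorts the goods by decreasing value and groups them into consecutive triples. View each good as an edge between its two triples. The resulting bipartite multigraph is $3$-regular, so it splits into three perfect matchings. Each matching contains one good of every triple. For either agent, the $(t+1)$-th good of $S_i$ is worth at most the $t$-th good of $S_l$. Summing over $t$ proves the claim. ∎

Suppose that $a_1$ holds $X$ and $a_2$ holds $Y$, where some goods may be unallocated. Split both bundles by Lemma 3.2. *Cell $(i,j)$* is the result of exchanging $X_i$ and $Y_j$. The nine cells form a grid with rows $i$ and columns $j$. Each cell moves at most
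$$\lceil|X|/3\rceil+\lceil|Y|/3\rceil\le\lfloor m/3\rfloor+2$$
goods. An agent's *margin* is her value for her own bundle minus her reduced value for the other bundle. She *accepts* if her margin is nonnegative.

**Lemma 3.3.** *Fix an agent whose margin in $(X,Y)$ is at least $-\eta$. Let $\mu$ be her top value in the other bundle, and let $\theta\le(\mu-\eta)/3$. Call a cell* high *if her margin there is at least $\theta$. Call three cells a* safe triple *if her margins there sum to at least $-\eta$. Then the grid contains, pairwise disjoint, either three high cells and two safe triples, or four high cells and one safe triple.*

*Proof.* By symmetry, let the agent be $a_1$, and write $w=v_1$. Put $e=w(Y)-w(X)$, so that $e\le\mu+\eta$. Her margin in cell $(i,j)$ is
$$-e+2\bigl(w(Y_j)-w(X_i)\bigr)+M_{ij},\qquad M_{ij}=\mathrm{top}\bigl((Y\setminus Y_j)\cup X_i\bigr).$$
Number the columns so that $\mathrm{top}(Y_3)=\mu$. Then $M_{ij}\ge\mu$ for $j\in\{1,2\}$. We consider three kinds of triples, writing $M$ for the sum of their three terms $M_{ij}$.

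(a) *One cell from each row and each column.* The margins sum to $-e+M\ge-e+2\mu\ge\mu-\eta$. Hence one of the cells is high.

(b) *One cell from each row, with two in column $j$, one in another column, and none in column $g$.* The margins sum to $-e-2(w(Y_g)-w(Y_j))+M$. All three terms of $M$ are at least $\mathrm{top}(Y_g)$, and one is at least $\mu$. By Lemma 3.2, the triple is safe.

(c) *The cells $(i,2),(i,3),(l,1)$, where $l\ne i$.* If $g$ is the third row, the margins sum to $-e-2(w(X_i)-w(X_g))+M$. Here $M\ge2\,\mathrm{top}(X_i)+\mu$, so the triple is safe.

By (a), the cells that are not high contain no perfect matching between rows and columns. By Kőnig's theorem, the high cells therefore include a column, a row, or a $2\times2$ subgrid.

In the first case, the other two columns split into two triples of kind (b). In the second, the other two rows split into two triples of kind (c). In the third, let the subgrid omit row $i$ and column $j$. The two cells of column $j$ outside row $i$, together with a cell of row $i$ outside column $j$, form a triple of kind (b). ∎

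**Theorem 3.4.** *For two agents with additive valuations, EF1 can be reached with slack $\lfloor m/3\rfloor+2$ in polynomial time.*

*Proof.* Let $\pi^*$ be an optimal solution. We test the two allocations with an empty bundle directly, so assume that both bundles of $\pi^*$ are nonempty.

*Algorithm.* Guess $a_2$'s favorite good $h_1$ in $\pi_1^*$ and $a_1$'s favorite good $h_2$ in $\pi_2^*$. Put $\mu_1=v_1(h_2)$ and $\mu_2=v_2(h_1)$. Assign $h_i$ to $a_i$. Permit another good $g$ for $a_2$ only if $v_1(g)\le\mu_1$, and for $a_1$ only if $v_2(g)\le\mu_2$. Besides the distance, use the counters
$$\sum_{g\in\pi_2}\lfloor4m\,v_1(g)/\mu_1\rfloor\quad\text{and}\quad\sum_{g\in\pi_1}\lfloor4m\,v_2(g)/\mu_2\rfloor,$$
where a counter with $\mu_i=0$ is zero. Both are at most $4m^2$.

Guess the class of $\pi^*$. In this class, compute an allocation $\pi$ minimizing $v_1(\pi_2)$ and an allocation $\pi'$ minimizing $v_2(\pi'_1)$. Write
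$$\pi=(X\cup D,\ Y\cup D'),\qquad\pi'=(X\cup D',\ Y\cup D),$$
where $X=\pi_1\cap\pi'_1$ and $Y=\pi_2\cap\pi'_2$. Complete each of the nine cells of $(X,Y)$ by giving $D$ to one agent and $D'$ to the other, in both ways. This yields $18$ options. Each is within distance $\lfloor m/3\rfloor+2$ of $\pi$ or $\pi'$, and both of these have distance $\mathrm{OPT}$ from $\sigma$.

*Correctness.* We show that one option is EF1. By comparison with $\pi^*$, agent $a_1$ accepts $\pi$ and agent $a_2$ accepts $\pi'$. Let $\delta_i=v_i(D)-v_i(D')$. The choice of $\pi,\pi'$ gives $\delta_i\ge0$, and the counters give $\delta_i\le\mu_i/4$.

Since $h_1\in X$ and $h_2\in Y$, the margin of $a_i$ in $(X,Y)$ is at least $-\delta_i$, and her top value in the other bundle is $\mu_i$. Lemma 3.3 thus applies with $\eta=\theta=\delta_i$.

If $a_i$ has margin at least $\delta_i$ in a cell, she accepts both of its completions. If her margin is at least $-\delta_i$, she accepts the completion that gives her $D$. A safe triple has one cell of margin at least $\delta_i$ or two cells of margin at least $-\delta_i$, since otherwise its sum is below $-\delta_i$.

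So every high cell and every safe triple supplies two accepted options. Each agent accepts at least $10$ of the $18$ options, and hence some option is accepted by both.

*Running time.* There are polynomially many guesses. We try all of them and return the closest EF1 allocation found. ∎

Following Konev et al. [13], a change of one agent's value for one good is *infinitesimal* if it is smaller than the least positive difference $\Delta$ between her values for two bundles.

**Theorem 3.5.** *For two additive agents, after an infinitesimal change, any previously EF1 allocation can be made EF1 again by moving at most $\lfloor m/3\rfloor+2$ goods.*

*Proof.* If the affected agent valued every good at zero, she still accepts every allocation. Otherwise $\Delta$ is finite. Let $\eta\in(0,\Delta)$ be the size of the change. The difference between the values of two bundles changes by $0$ or $\pm\eta$. Its new sign depends only on the direction of the change, so we may assume $\eta\le\Delta/2$. Then each negative margin of this agent is at most $-\eta$, while her margin in the given allocation is at least $-\eta$.

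Apply Lemma 3.3 to the new valuations with $\theta=-\eta/3$. Every high cell, and some cell of every safe triple, has margin at least $-\eta/3$ and is therefore accepted. So she accepts five of the nine cells. The other agent also accepts five, by the lemma with $\eta=\theta=0$. Some cell is accepted by both. ∎

## 4 Identical Valuations

Let all agents have valuation $v$. An allocation is then EF1 exactly when the largest reduced value is at most the smallest bundle value.

Our algorithm computes two nearly EF1 allocations at distance $\mathrm{OPT}$ that have no EF1-envious ordered pair in common. It then shows that one of the two is cheap to repair.

### 4.1 Reaching EF1 with few extra moves

The first step concerns paths. Bazgan et al. [2] show that there exist small approximate Pareto sets that are exact in half of the objectives. We need an algorithm, and we need two solutions that together satisfy every constraint exactly.

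**Lemma 4.1.** *Fix $p\ge1$. Consider a directed acyclic multigraph with nodes $s,t$, integer arc weights $w_1,\dots,w_p$, and integers $b_1,\dots,b_p$. Suppose that some $s$–$t$ path $P^*$ satisfies $w_i(P^*)\ge b_i$ for all $i$. Then one can compute in polynomial time two $s$–$t$ paths $Q,Q'$ such that $\max\{w_i(Q),w_i(Q')\}\ge b_i$ for all $i$.*

*Proof.* Let $N$ be the number of nodes, and put
$$K=p^2,\qquad h=2Kp+1,\qquad\gamma=\frac1{4h}.$$
Let $R$ consist of $0$ and the powers of two up to $\max_i\sum_e|w_i(e)|$. We maintain a set $Z$ of integers, which initially contains $0$ and all arc weights.

A *candidate* consists of an $s$–$t$ path $P$, a vector $r\in R^p$, and, for each $i$ with $r_i>0$, a list of $K$ arc-disjoint subpaths of $P$ *marked for $i$*. We require that

1. $w_i(P)\ge b_i-\gamma r_i$ for all $i$, and
2. the $w_i$-weight of each subpath marked for $i$ is at distance at least $r_i/2$ from $Z$.

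Its *signature* is $r$ together with the lists of end nodes of the marked subpaths.

*Algorithm.* In each round, find a candidate, and for every $i$ add to $Z$ the $w_i$-weights of its subpaths marked for $i$. Stop when a signature occurs for the second time. There are at most $|R|^pN^{2Kp}$ signatures. Hence the number of rounds and the size of $Z$ are polynomial.

*Finding a candidate.* Let $\nu_i$ be the largest positive integer such that $P^*$ has $K$ arc-disjoint subpaths whose $w_i$-weights are at distance at least $\nu_i$ from $Z$. Set $\nu_i=0$ if there is no such integer. Let $r_i$ be the largest element of $R$ not exceeding $\nu_i$. Since $0\in Z$, we have $\nu_i\le2r_i$. We guess $r$.

Let $\Sigma$ be the set of sums of $2K$ elements of $Z$, with repetition. We claim that every prefix of $P^*$ has $w_i$-weight within $K\nu_i$ of $\Sigma$. To see this, repeatedly cut from the prefix its shortest initial subpath whose weight is at distance more than $\nu_i$ from $Z$. By the definition of $\nu_i$, at most $K-1$ pieces are cut. Each consists of a possibly empty subpath with weight within $\nu_i$ of $Z$, followed by one arc. The remainder also has weight within $\nu_i$ of $Z$. As $Z$ contains all arc weights and $0$, the claim follows.

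If $r_i>0$, round each $w_i(e)$ up to a multiple of $\gamma r_i/N$. If $r_i=0$, leave it unchanged. The rounded weight $\tilde w_i$ of any path exceeds its true weight by at most $\gamma r_i$.

Build an expanded graph with nodes $(u,x)$. Here $u$ is an original node, and $x_i$ is a multiple of $\gamma r_i/N$ within $(2K+1)r_i$ of $\Sigma$; for $r_i=0$ we require $x_i\in\Sigma$. An original arc $e=uu'$ leads from $(u,x)$ to $(u',x+\tilde w(e))$ whenever both nodes exist. This graph has polynomial size.

By the claim, $P^*$ lifts to a path that starts at $(s,0)$ and has two properties. First, it ends at some $(t,x)$ with $x\ge b$. Second, for each $i$ with $r_i>0$, it has $K$ arc-disjoint subpaths whose $\tilde w_i$-weights are at distance at least $(1-\gamma)r_i$ from $Z$.

These properties are determined by at most $2Kp+1$ nodes of the lifted path. We can thus find a path with both properties by trying all choices of these nodes and testing reachability. Since $1-2\gamma\ge1/2$, its projection to the original graph is a candidate.

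*Combining two candidates.* Let $P$ and $P'$ be the paths of the two candidates with equal signatures. Both visit the nodes of the signature, and by acyclicity they do so in the same order. Cutting at these nodes gives at most $h$ pairs of pieces $P_j,P'_j$ with equal end nodes. Put $\delta_{ij}=w_i(P'_j)-w_i(P_j)$.

Fix $i$ with $r_i>0$. When the later candidate was found, the marked weights of the earlier one were already in $Z$. So corresponding subpaths marked for $i$ differ in $w_i$-weight by at least $r_i/2$. Each therefore contains a piece with $|\delta_{ij}|\ge r_i/(2h)=2\gamma r_i$. These $K$ pieces are distinct.

Choose signs uniformly at random, and condition on the signs of all other pieces. Erdős's inequality gives
$$\Pr\Bigl[\,\bigl|\textstyle\sum_j\pm\delta_{ij}\bigr|<2\gamma r_i\Bigr]<1/\sqrt K=1/p .$$
Hence some sign vector avoids this event for all $i$. We find it among the at most $2^h$ possibilities.

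Let $Q$ use $P'_j$ where the sign is positive and $P_j$ elsewhere, and let $Q'$ use the remaining pieces. For every $i$, including those with $r_i=0$,
$$w_i(Q)+w_i(Q')=w_i(P)+w_i(P')\ge2b_i-2\gamma r_i,\qquad|w_i(Q)-w_i(Q')|\ge2\gamma r_i .$$
The larger of the two weights is therefore at least $b_i$. ∎

If no path $P^*$ exists, the algorithm still halts in polynomial time, possibly without output. Next we repair an allocation that is almost EF1.

**Lemma 4.2.** *Let $\delta>0$ and $T\ge4m\delta$. Suppose that $v(\pi_i)\ge T-\delta$ and $v^-(\pi_i)\le T+\delta$ for all $i$. Then one can compute in polynomial time sets $L,H$ of agents of the same size $t\ge0$ such that every agent in $L$ EF1-envies every agent in $H$, and an EF1 allocation at distance at most $t$ from $\pi$.*

*Proof.* Any set of value at least $T-\delta$ contains a good of value at least $(T-\delta)/m\ge3\delta$.

Sort the bundle values as $x_1\le\dots\le x_n$ and the reduced values as $y_1\ge\dots\ge y_n$. Let $t$ be the number of indices $\ell$ with $x_\ell<y_\ell$. These indices form a prefix, and $t<n$ because $x_n\ge y_n$. If $t=0$, then $\pi$ is EF1.

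Otherwise, let $L$ be the agents corresponding to $x_1,\dots,x_t$, and $H$ those corresponding to $y_1,\dots,y_t$. Since $x_t<y_t$, all of $L$ EF1-envies all of $H$. In particular, the two sets are disjoint. As also $y_{t+1}\le x_{t+1}$, we can choose $\theta$ with
$$\max\{x_t,y_{t+1}\}\le\theta\le\min\{x_{t+1},y_t\}.$$
Note that $T-\delta\le\theta\le T+\delta$.

Match $H$ to $L$, and let each agent in $H$ give her most valuable good to her partner. We check that every bundle now has value at least $\theta$ and reduced value at most $\theta$.

- A donor's new value is her old reduced value, which lies in $[\theta,T+\delta]$. She still holds a good worth at least $3\delta$, so her new reduced value is at most $T-2\delta\le\theta$.
- A recipient gains at least $3\delta$, so her value is at least $T+2\delta\ge\theta$. Her new reduced value is at most her old value, and hence at most $x_t\le\theta$.
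- Any other agent has value at least $x_{t+1}\ge\theta$ and reduced value at most $y_{t+1}\le\theta$.

The new allocation is therefore EF1. ∎

**Theorem 4.3.** *For every fixed number $n\ge2$ of agents with identical additive valuations, EF1 can be reached with slack $\lfloor n/3\rfloor$ in polynomial time.*

*Proof.* Suppose first that fewer than $n$ goods have positive value. Then an allocation is EF1 exactly when no bundle contains two of them. Moving the surplus ones to distinct agents who hold none is optimal.

Otherwise, every bundle of an optimal solution $\pi^*$ has positive value. Let $T=\min_iv(\pi_i^*)$.

*Algorithm.* Guess a most valuable good $h_i$ of each $\pi^*_i$. Put $\mu=\min_iv(h_i)>0$ and $\delta=\mu/(4m)$. Then $4m\delta=\mu\le T\le m\mu$. Assign $h_i$ to $a_i$, and permit another good $g$ for $a_i$ only if $v(g)\le v(h_i)$. Besides the distance, use the $n$ counters
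$$\sum_{g\in\pi_i\setminus\{h_i\}}\lfloor m\,v(g)/\delta\rfloor,$$
each capped at $4m^3$. The allocation $\pi^*$ respects the caps because $v^-(\pi_i^*)\le T\le m\mu$. Guess its class.

For each ordered pair $i\ne j$, the quantity $v(\pi_i)-v^-(\pi_j)$ is a path weight in the allocation graph. Indeed, giving $g$ to $a_i$ contributes $v(g)$, and giving $g\ne h_j$ to $a_j$ contributes $-v(g)$. All $n(n-1)$ weights are nonnegative for $\pi^*$.

Lemma 4.1 thus yields allocations $\pi,\pi'$ in the class of $\pi^*$ such that no ordered pair is EF1-envious in both. Repair each by Lemma 4.2, and keep the result closer to $\sigma$.

*Correctness.* Both $\pi$ and $\pi'$ have distance $\mathrm{OPT}$ from $\sigma$. Between any two members of the class, the value and the reduced value of each agent's bundle differ by at most $\delta$. Comparing with $\pi^*$ shows that Lemma 4.2 applies. Let it return $(L,H,t)$ for $\pi$ and $(L',H',t')$ for $\pi'$.

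An agent in $L\cup L'$ has value below $T+\delta$ in one of the two allocations, and hence below $T+2\delta$ in both. An agent in $H\cup H'$ has reduced value above $T-\delta$ in one of them. Her value there exceeds $T-\delta+\mu>T+2\delta$. Therefore $L\cup L'$ and $H\cup H'$ are disjoint.

No ordered pair lies in both $L\times H$ and $L'\times H'$. So $L\cap L'=\emptyset$ or $H\cap H'=\emptyset$. It follows that
$$n\ \ge\ |L\cup L'|+|H\cup H'|\ \ge\ t+t'+\max\{t,t'\}\ \ge\ 3\min\{t,t'\}.$$
One of the two repairs thus uses at most $\lfloor n/3\rfloor$ moves.

*Running time.* For fixed $n$, there are polynomially many guesses, and Lemma 4.1 is used with constant $p$. We try all guesses and return the closest EF1 allocation found. ∎

This also gives a polynomial-time approximation scheme for a fixed number of identical agents. First test all allocations within distance $n/(3\varepsilon)$. If none is EF1, then $\lfloor n/3\rfloor\le\varepsilon\,\mathrm{OPT}$.

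### 4.2 Matching lower bound

The reduction of Bredereck et al. [3] for three agents uses one bundle of equal goods to fix the value that two other agents must reach. We place $\lfloor n/3\rfloor$ such gadgets side by side. The main task is to prevent them from helping one another.

**Theorem 4.4.** *Fix $n\ge3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm reaches EF1 with slack $\lfloor n/3\rfloor-1$ for $n$ agents with identical additive valuations.*

*Proof.* Let $c=\lfloor n/3\rfloor$. We reduce from equal-cardinality Partition with numbers $s_1,\dots,s_{2r}$ of sum $2B$. Put
$$e_j=\frac{rs_j-B}{8crB}.$$
Then $\sum_je_j=0$ and $c\sum_j|e_j|\le1/2$. A set of $r$ indices solves the partition instance exactly when its $e_j$ sum to zero. Define
$$k=cr,\qquad U=2(k+c)+1,\qquad M_\ell=(rc+\ell)U\quad(1\le\ell\le c),\qquad T=rM_c .$$

Form $c$ pairs of agents, and call the other $n-2c\ge c$ agents *guards*. The initial allocation is as follows.

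- Each guard holds $T+1$ *unit* goods of value $1$.
- Each agent of pair $\ell$ holds $T-rM_\ell$ unit goods.
- One agent of pair $\ell$ also holds $2r$ *heavy* goods of type $\ell$, with values $M_\ell+e_j$. We call $M_\ell$ their *base value*.

As $n$ is fixed, there are $O(r^3)$ goods. We show that $\mathrm{OPT}\le k$ for yes-instances and $\mathrm{OPT}\ge k+c$ for no-instances.

$(\Rightarrow)$ Split the heavy goods of each pair according to the partition. This takes $k$ moves. Every paired agent has value $T$, and every guard has reduced value $T$. The allocation is EF1.

$(\Leftarrow)$ Let $\pi$ be EF1 with $d(\sigma,\pi)<k+c$. Every guard has reduced value at least $T-(k+c)$, so every agent has at least this value. An agent of pair $\ell$ holds at most $T-rM_\ell+(k+c)$ unit goods. The base values of her heavy goods therefore sum to at least
$$rM_\ell-2(k+c)-\tfrac12>rM_\ell-U .$$
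Since all base values are multiples of $U$, they sum to at least $rM_\ell$.

We have $(r-1)M_c=c(r^2-1)U<rM_1$. Hence each paired agent holds at least $r$ heavy goods. There are $2cr$ in total, so each holds exactly $r$. The agents of pair $c$ can reach base value $rM_c$ only with goods of type $c$, and together they use all of them. By downward induction, every pair splits its own heavy goods into two sets of size $r$.

This accounts for $k$ moves, so at most $c-1$ unit goods move. Some guard therefore loses no unit good and has reduced value at least $T$. Also, some pair receives no unit good. Both agents of this pair need value at least $T$, so the $e_j$ in each half have nonnegative sum. The two sums add up to zero. Both are thus zero, and a partition exists. ∎

### 4.3 Many agents and EFX

The restriction to a fixed number of agents is necessary. The following proof adapts the 3-Partition reduction of [3], with a larger scaling factor.

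**Theorem 4.5.** *Fix $0<\varepsilon<1$. For identical additive valuations, EF1 cannot be reached with slack $m^{1-\varepsilon}$ in polynomial time unless $\mathrm P=\mathrm{NP}$. Nor can it be reached with this slack in time $f(n)\cdot|I|^{O(1)}$, for a computable $f$ and input size $|I|$, unless $\mathrm{FPT}=W[1]$.*

*Proof.* Take a Unary Bin Packing instance with $b$ bins of capacity $B$. By adding items of size $1$, we may assume that the sizes $s_1,\dots,s_q$ sum to $bB$. Put $\lambda=(5(q+B+1))^{\lceil1/\varepsilon\rceil}$.

There are $b+1$ agents. A guard holds all goods, namely one of value $\lambda s_j$ for each item and $\lambda B+1$ unit goods. Then $m\le\lambda(q+B+1)$, which gives $q+m^{1-\varepsilon}<\lambda/2$.

$(\Rightarrow)$ Giving one bin of a packing to each of the other agents reaches EF1 in $q$ moves.

$(\Leftarrow)$ Suppose that an EF1 allocation moves $z<\lambda/2$ unit goods. The guard has reduced value at least $\lambda B-z$. Every other agent thus holds item goods worth at least $\lambda B-2z>\lambda(B-1)$. So each holds items of total size at least $B$, and hence exactly $B$. This is a packing.

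An algorithm with slack $m^{1-\varepsilon}$ therefore decides the instance. ∎

Finally, EFX does not share the behavior in Theorem 4.3. The upper bound below is the cyclic-shift argument of Flammini et al. [8], applied to the greedy allocation of Barman et al. [1]. We show that it is essentially optimal.

**Theorem 4.6.** *For identical additive valuations, an EFX allocation within distance $(1-1/n)m$ of $\sigma$ can be computed in polynomial time. For every fixed $n\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\le m^\varepsilon$ from $\mathrm{OPT}\ge(1-1/n)m-m^\varepsilon$ for EFX, even with identical positive values.*

*Proof.* Assign the goods in decreasing order of value, each to a currently poorest agent. The result is EFX, and so are its $n$ cyclic shifts. Each good stays with its initial owner in exactly one shift. Hence some shift moves at most $(1-1/n)m$ goods.

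For hardness, we reduce from Partition. Let $N=(q+n)^{\lceil1/\varepsilon\rceil}$. Every agent holds $N$ *crumbs* of value $1/(2nN)$. In addition, $a_1$ holds goods of values $s_1,\dots,s_q$, and each of $a_3,\dots,a_n$ holds one *large* good of value $B$. Thus $m=nN+q+n-2$.

$(\Rightarrow)$ Given a partition, moving one side to $a_2$ makes all values equal. Hence $\mathrm{OPT}\le q\le m^\varepsilon$.

$(\Leftarrow)$ Suppose that there is no partition, and consider an EFX allocation. Ignoring crumbs, the bundle values are integers that sum to $nB$ and are not all $B$. Since the crumbs are worth $1/2$ in total, the poorest agent has value below $B$. By EFX, every large good is therefore alone in its bundle.

The two remaining agents split the partition goods unequally. The richer one cannot hold a crumb, as she would still be envied after its removal. So one agent holds all crumbs, and
$$\mathrm{OPT}\ge(n-1)N\ge(1-1/n)m-m^\varepsilon.\qquad∎$$

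## 5 Conclusion

We determined the slack needed to reach EF1 in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$, in two settings with additive valuations. It is exactly $\lfloor n/3\rfloor$ for a fixed number of identical agents, and $m/3$ up to lower-order terms for two arbitrary agents. For a fixed number of identical agents, EFX instead needs about $(1-1/n)m$ extra moves. So the similarity between EF1 and EFX under a rigid budget disappears when the budget is relaxed.

For a fixed number $n\ge3$ of agents with general valuations, we show that the slack is linear in $m$, but we do not determine the constant. The polynomial in Theorem 4.3 has large degree, and a practical algorithm with the same guarantee would be valuable. It would also be interesting to know whether the gap of two moves in Theorem 3.5 can be removed.
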